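\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\prox}{prox}

\title{A short proof of the exponential rates for forward-backward dynamical systems under strong monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Bo\c{t} and Csetnek proved that the first and second order forward-backward dynamical systems attached to a strongly monotone inclusion in a real Hilbert space converge exponentially to its solution. We give a short proof of this result, with the same rates and for the whole range of parameters. The operators enter only through one pointwise inequality, from which the first order rate is immediate. The second order rate follows by differentiating a sum of two squared norms once and completing a square. The same computation gives the rate for the values of a smooth strongly convex function. It also bounds the velocity, and it removes two assumptions on the relaxation function.

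\section{Introduction and preliminaries}\label{sec1}

This note is concerned with the speed at which continuous forward-backward methods solve the problem
\begin{equation}\label{problem}
\text{find } x^*\in\Hs \text{ such that } 0\in Ax^*+Bx^*
\end{equation}
in a real Hilbert space $\Hs\neq\{0\}$, under the following assumption, in which $\beta,\rho>0$:
\begin{enumerate}
\item[(H)] $A:\Hs\rightrightarrows\Hs$ is maximally monotone, $B:\Hs\to\Hs$ is monotone and $\frac1\beta$-Lipschitz continuous, and $A+B$ is $\rho$-strongly monotone.
\end{enumerate}
For a step size $\eta>0$, let $J_{\eta A}=(\id+\eta A)^{-1}$ be the resolvent and let
\[
R:=\id-J_{\eta A}\circ(\id-\eta B)
\]
be the forward-backward residual. Given a relaxation function $\lambda$ and a damping function $\gamma$, the methods in question are the first order system
\begin{equation}\label{first}
\dot x(t)+\lambda(t)R(x(t))=0,\qquad x(0)=x_0,
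\end{equation}
and the second order system
\begin{equation}\label{second}
\ddot x(t)+\gamma(t)\dot x(t)+\lambda(t)R(x(t))=0,\qquad x(0)=u_0,\quad \dot x(0)=v_0.
\end{equation}

The gradient-projection versions of these systems go back to Antipin \cite{antipin}, Attouch and Alvarez \cite{att-alv} and Bolte \cite{bolte}. For cocoercive $B$, weak convergence of the trajectories was established in \cite{abbas-att,bc-km,bc-second}; see also the survey \cite{csetnek}. Under (H), Bo\c{t} and Csetnek obtained exponential rates for both systems \cite[Theorems 2 and 6]{bc}, and these are the main results that we prove again. Our theorems carry the same numbers as their counterparts in the 2015 arXiv version of \cite{bc}.

Most of the work in \cite{bc} goes into \eqref{second}. Strong monotonicity is expanded along the trajectory into an inequality with variable coefficients, which links $\|x-x^*\|^2$, its first two derivatives, $\|\dot x\|^2$ and its derivative. A separate lemma integrates such inequalities twice, subject to two differential conditions on the coefficients, which then have to be verified. For function values, another inequality of this type is derived from the second derivative of the objective along the trajectory. The techniques of Bo\c{t} and Csetnek remain in use for related systems (see, for example, \cite{vuong,tran}), and we know of no other proof of their second order theorem in its full range of parameters.

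Here the second order differential inequalities and the integration lemma are not needed. We show directly that
\begin{equation}\label{energy}
E:=(\gamma-1)\Big(\|(\gamma-1)(x-x^*)+\dot x\|^2+\|\dot x\|^2\Big)
\end{equation}
satisfies $\dot E+E\le0$. Being a sum of squares, $E$ controls $\|x-x^*\|^2$ without a further integration. Since it involves neither $\lambda$ nor the operators, $\lambda$ is never differentiated, and one computation serves both inclusions and smooth minimization.

The ingredients have the following antecedents. Lemma \ref{residual} is the estimate that \cite{bc} carries out twice along trajectories, stated once for a point of $\Hs$. Pointwise residual estimates are used in a similar way by Vuong \cite{vuong} for variational inequalities. Describing a nonlinearity by a single quadratic inequality and then seeking a quadratic Lyapunov function is the classical approach of absolute stability theory, applied to splitting flows by Hassan-Moghaddam and Jovanovi\'c \cite{hmj}. Energies that mix position and velocity are standard \cite{att-mainge,sbc}. In particular, Marcavillaca and Rold\'an \cite[Proposition 4.3]{mr} treat inertial Yosida dynamics with a positive definite quadratic form, multiplied by a weight that absorbs the variation of the damping. What we add is the reading of the parameter conditions of \cite{bc} as the single inequality \eqref{sector}, and the choice \eqref{energy}, for which this inequality leaves exactly a square. Remark \ref{compare} relates $E$ to the original proof.

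We close the introduction with the standard facts that will be used. An operator $S$ is $\rho$-strongly monotone if $\ip{x-y}{u-v}\ge\rho\|x-y\|^2$ whenever $u\in Sx$ and $v\in Sy$. Under (H), problem \eqref{problem} has exactly one solution, always denoted by $x^*$, and $J_{\eta A}$ is everywhere defined, single-valued and nonexpansive \cite[Chapters 23 and 24]{bauschke}. Hence $R$ is Lipschitz continuous. A function on $[0,+\infty)$ is \emph{locally absolutely continuous} if it is a primitive of a locally integrable function. If a real function $\varphi$ of this kind satisfies $\dot\varphi+C\varphi\le0$ almost everywhere, then $e^{Ct}\varphi(t)$ is nonincreasing, so that $\varphi(t)\le\varphi(0)e^{-Ct}$ for all $t\ge0$.

\section{Convergence rates for the first order system}\label{sec2}

By a \emph{strong global solution} of \eqref{first} we mean a locally absolutely continuous function $x:[0,+\infty)\to\Hs$ that takes the initial value and satisfies the equation almost everywhere. When $\lambda$ is locally integrable, the Cauchy--Lipschitz--Picard theorem provides exactly one such function \cite[Proposition 6.2.1]{haraux}.

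The next lemma contains all the information about $A$ and $B$ that is needed, here and in Section \ref{sec3}.

\begin{lemma}\label{residual}
Assume {\rm(H)} and let $\eta,\varepsilon>0$. Then, for every $x\in\Hs$,
\[
\Big(2\rho+\frac1\eta\Big)\ip{x-x^*}{Rx}\ \ge\ (\rho-\varepsilon)\|x-x^*\|^2+\Big(\rho+\frac1\eta-\frac1\beta-\frac1{4\varepsilon\beta^2}\Big)\|Rx\|^2 .
\]
\end{lemma}

\begin{proof}
Put $z:=x-x^*$ and $r:=Rx$. The equality $x-r=J_{\eta A}(x-\eta Bx)$ means that
\[
\tfrac1\eta r+B(x-r)-Bx\in(A+B)(x-r).
\]
Since $0\in(A+B)x^*$, strong monotonicity and the bound $\|B(x-r)-Bx\|\le\frac1\beta\|r\|$ give
\[
\rho\|z-r\|^2\le\tfrac1\eta\ip{z-r}{r}+\tfrac1\beta\big(\|z\|+\|r\|\big)\|r\|.
\]
It remains to expand both sides and insert $\frac1\beta\|z\|\|r\|\le\varepsilon\|z\|^2+\frac1{4\varepsilon\beta^2}\|r\|^2$.
\end{proof}

\begin{theorem}\label{thm-first}
Assume {\rm(H)}. Let $\lambda:[0,+\infty)\to[\ul\lambda,\ol\lambda]$ be Lebesgue measurable, where $0<\ul\lambda\le\ol\lambda<+\infty$, and let $\alpha,\eta>0$ satisfy
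\[
\alpha<2\rho\beta^2\ul\lambda\qquad\text{and}\qquad\frac1\beta+\frac{\ol\lambda}{2\alpha}\le\rho+\frac1\eta .
\]
Then, for all $x_0\in\Hs$ and $t\ge0$, the strong global solution of \eqref{first} satisfies
\[
\|x(t)-x^*\|^2\le\|x_0-x^*\|^2e^{-Ct},\qquad\text{where } C:=\frac{2\rho\ul\lambda-\alpha/\beta^2}{2\rho+1/\eta}>0 .
\]
\end{theorem}

\begin{proof}
Take $\varepsilon:=\alpha/(2\beta^2\ul\lambda)$ in Lemma \ref{residual}. The coefficient of $\|Rx\|^2$ becomes $\rho+\frac1\eta-\frac1\beta-\frac{\ul\lambda}{2\alpha}\ge0$, so $2\ul\lambda\ip{x-x^*}{Rx}\ge C\|x-x^*\|^2$ for all $x\in\Hs$. Therefore, for almost every $t\ge 0$,
\[
\frac{d}{dt}\|x(t)-x^*\|^2=-2\lambda(t)\ip{x(t)-x^*}{R(x(t))}\le-C\|x(t)-x^*\|^2 .\qedhere
\]
\end{proof}

We turn to the minimization of $f+g$ under the following assumption:
\begin{enumerate}
\item[(H$'$)] $f:\Hs\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, $g:\Hs\to\R$ is convex and Fr\'echet differentiable, $\nabla g$ is $\frac1\beta$-Lipschitz continuous, and $f+g$ is $\rho$-strongly convex.
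\end{enumerate}
Then $A=\partial f$ and $B=\nabla g$ satisfy (H), the point $x^*$ is the minimizer of $f+g$, and $J_{\eta A}=\prox_{\eta f}$ (see \cite{bauschke}). The next statement is thus a special case of Theorem \ref{thm-first}.

\begin{theorem}\label{thm-first-opt}
Assume {\rm(H$'$)} and let $\lambda,\alpha,\eta,C$ be as in Theorem \ref{thm-first}. Then the strong global solution of
\[
\dot x(t)=\lambda(t)\big[\prox_{\eta f}\big(x(t)-\eta\nabla g(x(t))\big)-x(t)\big],\qquad x(0)=x_0,
\]
satisfies $\|x(t)-x^*\|^2\le\|x_0-x^*\|^2e^{-Ct}$ for all $t\ge0$.
\end{theorem}

For a smooth objective one can also estimate the function values. The assumption is now:
\begin{enumerate}
\item[(H$''$)] $g:\Hs\to\R$ is $\rho$-strongly convex and Fr\'echet differentiable, $\nabla g$ is $\frac1\beta$-Lipschitz continuous, and $x^*$ is the minimizer of $g$.
\end{enumerate}
Strong convexity and the descent lemma \cite[Lemma 1.2.3]{nesterov} state that
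\begin{equation}\label{twosided}
\frac\rho2\|u-v\|^2\le g(u)-g(v)-\ip{\nabla g(v)}{u-v}\le\frac1{2\beta}\|u-v\|^2\qquad\forall u,v\in\Hs .
\end{equation}
In particular $\beta\rho\le1$. The choices $(u,v)=(x,x^*)$ and $(u,v)=(x^*,x)$ give, for all $x\in\Hs$,
\begin{gather}
\frac\rho2\|x-x^*\|^2\le g(x)-g(x^*)\le\frac1{2\beta}\|x-x^*\|^2,\label{g1}\\
\ip{x-x^*}{\nabla g(x)}\ge\frac\rho2\|x-x^*\|^2+g(x)-g(x^*).\label{g2}
\end{gather}
The following result is included for completeness. Its proof is already short in \cite{bc}, and we keep that argument.

\begin{theorem}\label{thm-first-grad}
Assume {\rm(H$''$)}. Let $\lambda:[0,+\infty)\to[\ul\lambda,+\infty)$ be Lebesgue measurable, let $0<\alpha\le2\ul\lambda\beta\rho^2$, and let $x$ be a strong global solution of $\dot x(t)+\lambda(t)\nabla g(x(t))=0$, $x(0)=x_0$. Then, for all $t\ge0$,
\[
\frac\rho2\|x(t)-x^*\|^2\le g(x(t))-g(x^*)\le\big(g(x_0)-g(x^*)\big)e^{-\alpha t}\le\frac1{2\beta}\|x_0-x^*\|^2e^{-\alpha t}.
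\]
\end{theorem}

\begin{proof}
The outer inequalities come from \eqref{g1}. By \eqref{g1}, \eqref{g2} and the Cauchy--Schwarz inequality, $\|\nabla g(x)\|^2\ge\rho^2\|x-x^*\|^2\ge2\beta\rho^2(g(x)-g(x^*))$ for all $x\in\Hs$. Hence $\varphi(t):=g(x(t))-g(x^*)$ satisfies $\dot\varphi(t)=-\lambda(t)\|\nabla g(x(t))\|^2\le-\alpha\varphi(t)$ almost everywhere.
\end{proof}

\section{Convergence rates for the second order system}\label{sec3}

A \emph{strong global solution} of \eqref{second} is a function $x:[0,+\infty)\to\Hs$ such that $x$ and $\dot x$ are locally absolutely continuous, the initial conditions hold, and the equation holds almost everywhere. In the theorems below, $\gamma$ is positive and nonincreasing, and $\lambda$ is positive and at most a constant multiple of $\gamma(\gamma-1)$. Both are therefore bounded, and the Cauchy--Lipschitz--Picard theorem in $\Hs\times\Hs$ gives existence and uniqueness.

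All rates in this section come from the following lemma.

\begin{lemma}\label{key}
Let $\gamma:[0,+\infty)\to[2,+\infty)$ and $z,\dot z:[0,+\infty)\to\Hs$ be locally absolutely continuous, and put $w:=-\ddot z-\gamma\dot z$. Suppose that, almost everywhere, $\dot\gamma\le0$ and
\begin{equation}\label{sector}
\ip zw\ge\frac{\gamma-1}2\|z\|^2+\frac{\|w\|^2}{\gamma(\gamma-1)} .
\end{equation}
Then, with $E:=(\gamma-1)\big(\|(\gamma-1)z+\dot z\|^2+\|\dot z\|^2\big)$, one has for all $t\ge0$
\[
\|z(t)\|^2\le2E(0)e^{-t}\qquad\text{and}\qquad\|\dot z(t)\|^2\le E(0)e^{-t}.
\]
\end{lemma}

\begin{proof}
Write $\mu:=\gamma-1$, $v:=\dot z$, $p:=\mu z+v$ and $W:=\|p\|^2+\|v\|^2$, so that $E=\mu W$. Almost everywhere we have $\dot p=\dot\mu z-v-w$ and $\dot v=-\gamma v-w$. Hence
\begin{align*}
\dot W+W&=2\dot\mu\ip pz+\|p-v\|^2-2\ip{p+v}{w}-2\gamma\|v\|^2\\
&=2\dot\mu\ip pz+\big[\mu^2\|z\|^2-2\mu\ip zw\big]-4\ip vw-2\gamma\|v\|^2\\
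&\le2\dot\mu\ip pz-\tfrac2\gamma\|w+\gamma v\|^2,
\end{align*}
because \eqref{sector} says that the bracket is at most $-\frac2\gamma\|w\|^2$. As $\mu z=p-v$ and $\dot\mu\le0$, it follows that
\[
\dot E+E=\dot\mu W+\mu(\dot W+W)\le\dot\mu\big(W+2\ip{p}{p-v}\big)=\dot\mu\big(2\|p\|^2+\|p-v\|^2\big)\le0 .
\]
Thus $E(t)\le E(0)e^{-t}$. Finally, $\mu\ge1$ gives $\|z\|^2\le\|p-v\|^2\le2E$ and $\|v\|^2\le E$.
\end{proof}

The lemma will be applied to $z=x-x^*$, in which case $E(0)$ equals
\[
E_0:=(\gamma(0)-1)\Big(\|(\gamma(0)-1)(u_0-x^*)+v_0\|^2+\|v_0\|^2\Big).
\]
We can now prove the main theorem.

\begin{theorem}\label{thm-second}
Assume {\rm(H)}. For $\alpha,\delta\in(0,1)$ set
\[
\kappa:=\frac1\beta+\frac1{4\rho\beta^2\alpha},\qquad a:=\frac{2\rho(1-\alpha)}{\rho+\kappa/\delta},\qquad c:=\frac\delta{1-\delta}\cdot\frac{\rho+\kappa/\delta}{\kappa},
\]
and suppose that $\eta>0$ satisfies $\frac1\eta=\frac\kappa\delta-\rho$. Let $\lambda:[0,+\infty)\to[\ul\lambda,+\infty)$ be Lebesgue measurable, where $\theta:=c\ul\lambda>2$. Let $\gamma:[0,+\infty)\to\R$ be locally absolutely continuous, with $\dot\gamma\le0$ almost everywhere and
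\begin{equation}\label{window}
\frac{1+\sqrt{1+4c\lambda(t)}}2\le\gamma(t)\le1+a\lambda(t)\qquad\forall t\ge0 .
\end{equation}
Let $u_0,v_0\in\Hs$ and let $x$ be the strong global solution of \eqref{second}. Then, for all $t\ge0$, one has $\gamma(t)\ge\ul\gamma:=\frac{1+\sqrt{1+4\theta}}2>2$ and
\begin{equation}\label{rate}
\|x(t)-x^*\|^2\le2E_0e^{-t},\qquad\|\dot x(t)\|^2\le E_0e^{-t}.
\end{equation}
In particular, for any $M>2(\ul\gamma-2)E_0$ and all $t\ge0$,
\begin{equation}\label{rate-bc}
\|x(t)-x^*\|^2\le\|u_0-x^*\|^2e^{-(\ul\gamma-1)t}+\frac M{\ul\gamma-2}e^{-t}\le\Big(\|u_0-x^*\|^2+\frac M{\ul\gamma-2}\Big)e^{-t}.
\end{equation}
\end{theorem}

\begin{proof}
Since $c\lambda\ge\theta>2$, condition \eqref{window} gives $\gamma\ge\ul\gamma>2$. Put $z:=x-x^*$. By \eqref{second}, $w:=-\ddot z-\gamma\dot z$ equals $\lambda Rx$ almost everywhere. With $\varepsilon:=\rho\alpha$, Lemma \ref{residual} reads
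\[
\Big(\rho+\frac\kappa\delta\Big)\ip{z}{Rx}\ge\rho(1-\alpha)\|z\|^2+\Big(\frac\kappa\delta-\kappa\Big)\|Rx\|^2 .
\]
Multiplication by $\lambda/(\rho+\kappa/\delta)$ turns this into
\[
\ip zw\ge\frac{a\lambda}2\|z\|^2+\frac{\|w\|^2}{c\lambda}.
\]
By \eqref{window}, $a\lambda\ge\gamma-1$ and $c\lambda\le\gamma(\gamma-1)$. So \eqref{sector} holds, and Lemma \ref{key} yields \eqref{rate}. This implies \eqref{rate-bc}, because $2E_0<M/(\ul\gamma-2)$ and $\ul\gamma-1>1$.
\end{proof}

\begin{remark}\label{compare}
(a) Estimate \eqref{rate-bc}, for some $M>0$, is the conclusion of \cite[Theorem 6]{bc}, where $c\lambda(t)$ is denoted by $\theta(t)$. That theorem makes all of our assumptions and four more. Two of them, $\delta\beta\rho<1$ and $c\lambda\le a\lambda+a^2\lambda^2$, ensure that $\kappa/\delta-\rho>0$ and that the interval in \eqref{window} is nonempty. The other two are real restrictions: $\lambda$ is locally absolutely continuous, and $\gamma/\lambda$ is nonincreasing. We need neither. For instance, if $\gamma$ is a sufficiently large constant, then $\lambda$ may be any measurable function with values in $[(\gamma-1)/a,\ \gamma(\gamma-1)/c]$.

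(b) In the notation of Lemma \ref{key},
\[
\frac{E}{2\mu^2}=\ip zv+\frac\mu2\|z\|^2+\frac1\mu\|v\|^2 .
\]
The first integration in \cite[Lemma 5]{bc} leads to the same expression, with $\gamma/(c\lambda)$ in place of $1/\mu$. That coefficient is the source of the two restrictions in (a). The term in $\|v\|^2$ is then discarded there, which leaves an indefinite form. This accounts for the second integration, and with it for the exponent $\ul\gamma-1$ and the denominator $\ul\gamma-2$ in \eqref{rate-bc}.
\end{remark}

With $A=\partial f$ and $B=\nabla g$, Theorem \ref{thm-second} takes the following form.

\begin{theorem}\label{thm-second-opt}
Assume {\rm(H$'$)} and let $\alpha,\delta,\eta,\lambda,\gamma$ be as in Theorem \ref{thm-second}. Then all conclusions of that theorem hold for the strong global solution of
\[
\ddot x(t)+\gamma(t)\dot x(t)+\lambda(t)\big[x(t)-\prox_{\eta f}\big(x(t)-\eta\nabla g(x(t))\big)\big]=0,\quad x(0)=u_0,\ \dot x(0)=v_0 .
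\]
\end{theorem}

Our last result concerns the gradient system
\begin{equation}\label{second-grad}
\ddot x(t)+\gamma(t)\dot x(t)+\lambda(t)\nabla g(x(t))=0,\qquad x(0)=u_0,\quad\dot x(0)=v_0 .
\end{equation}
It needs no analysis of its own, since its parameter conditions lead once more to \eqref{sector}.

\begin{theorem}\label{thm-second-grad}
Assume {\rm(H$''$)} and let $\ul\alpha>1$. Let $\alpha,\lambda:[0,+\infty)\to\R$ be Lebesgue measurable, and let $\gamma:[0,+\infty)\to\R$ be locally absolutely continuous with $\dot\gamma\le0$ almost everywhere. Suppose that, for all $t\ge0$,
\begin{equation}\label{window-grad}
\ul\alpha\le\alpha(t)\le\beta\rho^2\lambda(t)\qquad\text{and}\qquad\frac{1+\sqrt{1+8\lambda(t)/\beta}}2\le\gamma(t)\le1+\alpha(t).
\end{equation}
Let $u_0,v_0\in\Hs$ and let $x$ be the strong global solution of \eqref{second-grad}. Then, for all $t\ge0$, one has $\gamma(t)\ge\ul\gamma:=\frac12\big(1+\sqrt{1+8\ul\alpha/(\beta\rho)^2}\,\big)>2$ and
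\begin{equation}\label{rate-grad}
\frac\rho2\|x(t)-x^*\|^2\le g(x(t))-g(x^*)\le\frac{E_0}\beta e^{-t}.
\end{equation}
In particular, for any $M>(\ul\gamma-2)E_0/\beta$ and all $t\ge0$,
\begin{align*}
g(x(t))-g(x^*)&\le\big(g(u_0)-g(x^*)\big)e^{-(\ul\gamma-1)t}+\frac M{\ul\gamma-2}e^{-t}\\
&\le\Big(g(u_0)-g(x^*)+\frac M{\ul\gamma-2}\Big)e^{-t}\le\Big(\frac1{2\beta}\|u_0-x^*\|^2+\frac M{\ul\gamma-2}\Big)e^{-t}.
\end{align*}
\end{theorem}

\begin{proof}
From \eqref{window-grad} and $\beta\rho\le1$ we get $\lambda/\beta\ge\ul\alpha/(\beta\rho)^2>1$, hence $\gamma\ge\ul\gamma>2$. The upper bound in \eqref{twosided} gives
\[
g(x^*)\le g\big(x-\beta\nabla g(x)\big)\le g(x)-\frac\beta2\|\nabla g(x)\|^2 .
\]
Put $z:=x-x^*$, so that $w:=-\ddot z-\gamma\dot z$ equals $\lambda\nabla g(x)$ almost everywhere. Inserting the last estimate into \eqref{g2} and multiplying by $\lambda$, we obtain
\[
\ip zw\ge\frac{\rho\lambda}2\|z\|^2+\frac{\beta}{2\lambda}\|w\|^2 .
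\]
By \eqref{window-grad}, $\rho\lambda\ge\beta\rho^2\lambda\ge\gamma-1$ and $2\lambda/\beta\le\gamma(\gamma-1)$. So \eqref{sector} holds, and Lemma \ref{key} together with \eqref{g1} yields \eqref{rate-grad}. The remaining inequalities follow from $E_0/\beta<M/(\ul\gamma-2)$, $\ul\gamma-1>1$ and \eqref{g1}.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 9]{bc} include ours, so that result is recovered in full. Again, neither the absolute continuity of $\lambda$ nor the monotonicity of $\gamma/\lambda$ is required. The original proof differentiates $g(x(\cdot))$ twice, whereas the proof above does not differentiate it at all.
\end{remark}

\end{document}
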